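# The Price of a Straight Line: Near-Tight Bounds for Planning by Latent Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can an agent reach its goal by drawing a line between two representations and following the states nearest to that line? How many dimensions does this take? Existing guarantees assume a Gaussian or Euclidean latent geometry. We answer both questions for arbitrary reversible deterministic environments with $n$ states. Plain interpolation can be forced to take routes $\Omega(\log n)$ times too long on average, for every encoder in every dimension, and this is tight up to a $\log\log n$ factor. Applying one fixed matrix to the endpoints removes the barrier. Exact shortest paths then take $\Theta(n)$ dimensions. With replanning, routes within a factor $\alpha$ of optimal take $n^{\Theta(1/\alpha)}$ dimensions, up to logarithmic factors. For continuous encoders of corridor mazes, we characterize exactly when plain interpolation can connect every start to every goal.

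## 1 Introduction

Many representation learning methods aim to replace search with geometry. They encode a start and a goal, interpolate between the two codes, and decode the intermediate points into waypoints [1–3]. Related methods steer along latent directions or train trajectories to be straight [4, 5]. The appeal is that a long-horizon problem becomes a few nearest-neighbor queries.

The theory behind these methods is conditional. Interpolation computes posterior means if the representations form a suitable Gauss-Markov chain [2]. Moving toward the goal is optimal if temporal distances embed almost isometrically in a Hilbert space, and Park et al. [4] note that such an embedding need not exist. However, a planner only has to order waypoints correctly, which is different from preserving distances. This leaves a basic question open: *does every environment have some representation in which interpolation finds good routes, and how large must it be?*

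We formalize this question and give nearly matching upper and lower bounds. A route's *stretch* is its length divided by the length of a shortest route.

| Interpolation | Dimension | Stretch | Result |
|---|---|---|---|
| plain | any | $\Omega(\log n)$ on average can be forced | Theorem 1 |
| plain | $n-1$ suffices | $O(\log n\log\log n)$ on average | Theorem 1 |
| with a matrix | $\Theta(n)$ | $1$ | Theorem 2 |
| with a matrix, replanning | $O(n^{3/t}\log^7 n)$ suffices | at most $32t$ | Theorem 3 |
| with a matrix | $\Omega(n^{1/(8\alpha)}/\log n)$ is needed | at most $\alpha$ | Theorem 3 |

The lower bounds cover all encoders, so no training objective or amount of data avoids them. Section 5 treats continuous state spaces, where two overlapping loops already defeat plain interpolation.

## 2 Related Work

**Planning in latent space.** Kurutach et al. [1] plan by interpolating in a learned generative model. Eysenbach et al. [2] derive the interpolation rule that we study (Eq. 1) as a posterior mean, and decode it by nearest-neighbor retrieval. A spherical variant appears in [3]. Those derivations concern likely intermediate states. We ask whether the decoded states form an executable, short route. Wu et al. [6] connect non-acute angles in star-shaped environments to correct ranking by latent distance. An angle condition also drives our first lower bound.

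**Metric embeddings.** Every $n$-point metric embeds in Euclidean space with distortion $O(\log n)$, and expanders show that this is tight [7, 8]. These facts do not decide our question. Trees can have unbounded distortion, yet they admit exact interpolation, while the ten-state Petersen graph does not. We borrow the use of expanders from [8]. Decoding a segment by nearest neighbors traces a Voronoi path, studied in the plane by Dobkin et al. [9].

**Routing and distance oracles.** Greedy routing forwards a message to the neighbor closest to its destination [10]. Flury et al. [11] obtain logarithmic stretch from polylogarithmically many coordinates, using a min-max distance rule. Such a router is told which states are its neighbors. Our decoder searches over all states using Euclidean distance alone. Our trade-off parallels the one for distance oracles [12]. Its proof uses Ramsey-type partitions [13, 14], the polynomial method for realizing sparse patterns in low rank [15], and Matoušek's counting argument for graphs of large girth [16].

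## 3 Preliminaries

An environment is a graph $G$ on a set $V$ of $n\ge2$ states. An edge is a move that the agent can execute, by a primitive action or by a low-level controller. We write $d$ for shortest-path distance. A *task* is a pair $(s,g)$ of distinct states.

**Interpolation.** A representation of dimension $k$ is an injective encoder $\psi:V\to\mathbb R^k$ together with a matrix $A\in\mathbb R^{k\times k}$. Following [2], a task is assigned the segment
$$z_\lambda=(1-\lambda)A\psi(s)+\lambda A^\top\psi(g),\qquad 0\le\lambda\le1. \tag{1}$$
We call the case $A=I$ *plain* interpolation. A point is decoded to the state whose code is nearest.

The quantity $\|z_\lambda-\psi(w)\|^2-\|z_\lambda\|^2$ is affine in $\lambda$. So, apart from finitely many breakpoints, $(0,1)$ splits into open intervals that decode to distinct states. Ties that last for an interval are broken by a fixed order on $V$. The *plan* lists these states in order, and its states other than $s$ are the *waypoints*.

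**Execution.** In *open loop*, the agent visits the waypoints in order. In *closed loop*, it moves to the first waypoint and interpolates again from there. It stops on reaching $g$. It fails if it is asked to cross a non-edge or never reaches $g$. The stretch is the number of moves divided by $d(s,g)$, and is infinite on failure.

In either mode, a successful route is a simple path whose first move goes to the first waypoint. Our lower bounds use only this property, so they hold in both modes.

### 3.1 Key assumptions

Moves are deterministic and have unit cost. Unless we say otherwise, they are also reversible, so $G$ is undirected and connected. Directed environments are assumed strongly connected. We assume nothing about latent structure or about how the representation was trained.

## 4 What Interpolation Can and Cannot Plan

We first restate interpolation as a problem about matrices (Section 4.1). We then analyze plain interpolation (Section 4.2), before turning to exact and approximate planning with a general matrix (Sections 4.3 and 4.4).

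### 4.1 Interpolation Minimizes a Critic

A representation has *critic* $C\in\mathbb R^{V\times V}$ if, for every task and every $\lambda$, the states nearest to $z_\lambda$ are the minimizers of
$$(1-\lambda)\,C(s,w)+\lambda\,C(w,g). \tag{2}$$

**Lemma 1.**

*(a) Plain interpolation has critic $D(u,v)=\|\psi(u)-\psi(v)\|^2$.*

*(b) Every matrix of rank $r$ is the critic of a representation of dimension $3r+6$. Its codes have unit norm, and $A$ is a signed permutation matrix that depends only on $r$.*

*(c) Suppose $C$ is zero on the diagonal and positive elsewhere. Then the plan starts at $s$, and the first waypoint maximizes*
$$R(w)=\frac{C(s,g)-C(w,g)}{C(s,w)}\qquad\text{over } w\ne s. \tag{3}$$
*Moreover, every waypoint $w\neq g$ satisfies $C(s,w)+C(w,g)<C(s,g)$.*

By part (c), a critic that obeys the triangle inequality never proposes an intermediate state. In particular, the distance $d$ itself is a useless critic. A small amount of convexity repairs it.

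**Lemma 2.** *Let $\delta$ be the distance in a positively weighted, possibly directed graph with unique shortest paths. Let $\eta>0$ satisfy $\delta(s,w)+\delta(w,g)\ge\delta(s,g)+\eta$ whenever $w$ is off the shortest path from $s$ to $g$. If $0<\varepsilon\,(\max\delta)^2<\eta$, then under the critic $\delta+\varepsilon\delta^2$ every plan is the shortest path.*

Both proofs are in Appendix A.1.

### 4.2 Plain Interpolation Has a Logarithmic Price

A *wedge* is a path $s,w,g$ with two edges. It is *obtuse* if $\langle\psi(s)-\psi(w),\psi(g)-\psi(w)\rangle<0$. By Lemma 1, plain interpolation from $s$ to $g$ can visit $w$ only if the wedge is obtuse. In a well-connected graph, not all wedges can be obtuse. Write $\nu(H)$ for the second-smallest eigenvalue of the Laplacian of a graph $H$.

**Lemma 3.** *Let $\psi$ be an injective encoder of a graph $H$ with at least two vertices. If every edge lies in at most $b$ non-obtuse wedges, then $\nu(H)\le2(1+b)$. If $H$ has a wedge and every wedge is obtuse, then $\nu(H)<2$.*

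**Example 1.** The Petersen graph has $\nu=2$, and each of its wedges is the unique shortest path between its ends. Hence no encoder, in any dimension, makes plain interpolation optimal on these ten states.

**Theorem 1.** *For plain interpolation:*

*(a) For infinitely many $n$, there is an environment of bounded degree in which every encoder has average stretch $\Omega(\log n)$ over the tasks with $d(s,g)=2$.*

*(b) For every environment and every task distribution, some encoder of dimension $n-1$ succeeds on all tasks and has average stretch $O(\log n\log\log n)$, in both modes.*

*(c) On a star, succeeding on all tasks requires dimension at least $n-2$.*

The proofs are in Appendix A.2. Part (b) makes the plans follow a single spanning tree. Thus, on the hardest environments, no encoder improves on a spanning tree by more than a $\log\log n$ factor.

### 4.3 One Matrix Recovers Shortest Paths

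**Theorem 2.** *Every environment, directed or not, has a representation of dimension at most $3n+6$ with stretch $1$ on all tasks, in both modes. Some undirected environments require dimension $\Omega(n)$ for stretch below $3/2$ on all tasks.*

The proof is in Appendix A.3. The matrix $A$ need not be learned. Its only role is to free the critic from being a squared Euclidean distance.

### 4.4 Trading Dimension for Stretch

A representation with one coordinate per state compresses nothing. Our main result determines how much compression longer routes can buy.

**Theorem 3.**

*(a) For every environment and every integer $t\ge1$, some representation of dimension $O(n^{3/t}\log^7n)$ has closed-loop stretch at most $32t$ on all tasks.*

*(b) For every $\alpha\ge1$, there are an environment and a task distribution for which average stretch at most $\alpha$ requires dimension $\Omega(n^{1/(8\alpha)}/\log n)$.*

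*(c) Some directed environments require dimension $\Omega(n/\log n)$ for stretch at most $\lfloor n/3\rfloor$ on all tasks.*

Parts (a) and (b), with Theorem 2 for $\alpha<32$, give the rate $n^{\Theta(1/\alpha)}$ up to logarithmic factors. Part (c) shows that reversibility is needed.

The construction (Appendix A.4) combines two low-rank matrices. One measures progress toward the goal. The other prevents the decoder from selecting a state that cannot be reached in one move. The lower bounds (Appendix A.5) hold even if the two ends of the segment come from arbitrary separate encoders.

**Example 2.** Taking $t=\lceil\log n\rceil$ gives stretch $O(\log n)$ on every task in dimension $O(\log^7n)$. By part (b), no polylogarithmic dimension guarantees stretch $o(\log n/\log\log n)$.

## 5 Continuous Mazes

The encoder in Theorem 1(b) cuts every loop of the environment. A continuous encoder of a continuous state space cannot do this.

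A *corridor maze* is a connected space made of finitely many segments glued at their endpoints. It is a *cactus* if no segment lies on two different simple cycles. For an encoder $\psi$ into a Hilbert space, let $N(s,g)$ be the set of all states nearest to some point of the segment $[\psi(s),\psi(g)]$. This definition resolves every tie in the planner's favor.

**Theorem 4.** *A corridor maze has a continuous injective encoder such that $N(s,g)$ always contains a path from $s$ to $g$ if and only if it is a cactus. In that case, $N(s,g)$ can be made equal to the union of the shortest paths.*

So once two loops share a corridor, every such encoder produces a plan that jumps through a wall. The proof is in Appendix A.6. It was known that $\sqrt d$ embeds isometrically in a Hilbert space only for a cactus [17]. Theorem 4 rules out all continuous injective encoders, whatever they do to distances.

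## 6 Discussion

Interpolation can replace search in every reversible deterministic environment, at a cost that we have now nearly determined. The results separate two design choices that look alike. Interpolating the codes directly has a limit that extra dimensions cannot remove. Transforming the endpoints first turns that limit into a trade-off with dimension.

**Limitations.** Our upper bounds construct representations from the graph, and we do not show that training finds them. Their margins can be exponentially small, and the positive half of Theorem 4 relies on ties. Theorem 1 leaves a $\log\log n$ gap, and the constants in the exponents of Theorem 3 do not match. We leave open whether Theorem 3(a) holds in open loop, and whether Theorem 1(b) can hold for every task rather than on average.

## A Proofs

### A.1 Proofs of Lemmas 1 and 2

**Lemma 1(a).** Expanding the square gives
$$\|z_\lambda-\psi(w)\|^2=(1-\lambda)D(s,w)+\lambda D(w,g)-\lambda(1-\lambda)D(s,g),$$
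and the last term does not depend on $w$.

**Lemma 1(b).** Factor $C(u,v)=\langle p(u),q(v)\rangle$ in $\mathbb R^r$. Append two zeros to $q$. Append two coordinates to $p$, the first making $p$ injective and the second making $\|p\|^2+\|q\|^2$ equal to a constant $K$. Set
$$\psi=(p,q,0)/\sqrt K,\qquad A(x,y,z)=(z,-x,y).$$
Then $\langle A\psi(u),\psi(v)\rangle=-C(u,v)/K$. The codes have unit norm, so decoding maximizes $\langle z_\lambda,\psi(w)\rangle$. This inner product is $-1/K$ times (2).

**Lemma 1(c).** At $\lambda=0$, the unique minimizer of (2) is $s$. A state $w$ beats $s$ exactly when $\lambda R(w)>1-\lambda$. Since $R(g)=1$, some state eventually does so, and the first one to be decoded maximizes $R$.

A waypoint $w\ne g$ is decoded at some $\lambda\in(0,1)$ other than $1/2$. Put $\theta=\min(\lambda,1-\lambda)$. Comparing $w$ with $s$ and $g$ gives
$$\theta\,[C(s,w)+C(w,g)]<(1-\lambda)C(s,w)+\lambda C(w,g)\le\theta\,C(s,g).\qquad\square \tag{4}$$

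**Lemma 2.** A state $w$ off the path has $C(s,w)+C(w,g)\ge\delta(s,g)+\eta>C(s,g)$, so it is not a waypoint. Let the states on the path lie at distances $0=x_0<\dots<x_m=L$ from $s$. State $i+1$ beats state $i$ exactly when
$$\frac{\lambda}{1-\lambda}>\frac{1+\varepsilon(x_i+x_{i+1})}{1+\varepsilon(2L-x_i-x_{i+1})}.$$
These thresholds are positive and strictly increasing in $i$. Hence each state on the path is decoded on a nonempty interval, in order. $\square$

### A.2 Proofs of Lemma 3 and Theorem 1

**Lemma 3.** Translate $\psi$ to have mean zero, and let $L$ be the Laplacian of $H$. Fix a vertex $w$ and write $e_u=\psi(w)-\psi(u)$ for its neighbors $u$. In the expansion of $\|\sum_u e_u\|^2$, obtuse wedges contribute negative cross terms. Any other wedge contributes at most $\|e_u\|^2+\|e_{u'}\|^2$. Therefore
$$\|(L\psi)(w)\|^2\le(1+b)\sum_u\|e_u\|^2.$$
Summing over $w$ gives $\|L\psi\|^2\le2(1+b)\langle\psi,L\psi\rangle$. By Cauchy–Schwarz, $\langle\psi,L\psi\rangle\le2(1+b)\|\psi\|^2$. Also $\langle\psi,L\psi\rangle\ge\nu(H)\|\psi\|^2$ and $\psi\ne0$, which proves the bound. If there is a wedge and all wedges are obtuse, the upper bounds are strict. $\square$

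**Theorem 1(a).** By [18], for the prime $1033$ and $\Delta=1034$, there are infinitely many connected $\Delta$-regular graphs with girth $\Omega(\log n)$ and second-largest adjacency eigenvalue at most $2\sqrt{1033}\le\Delta/16$. Fix a large one and any encoder. Let $\epsilon$ be the fraction of wedges that are not obtuse. We claim that $\epsilon\ge2^{-11}$. Suppose otherwise.

Call an edge *bad* if it lies in more than $\Delta/16$ non-obtuse wedges. There are at most $n\Delta^2/2$ wedges, so at most $16\epsilon n\Delta$ edges are bad. Repeatedly remove a vertex for which more than $\Delta/4$ incident edges are bad or lead to vertices already removed.

Suppose the removed set reaches size $r=\lceil n/8\rceil$. By the eigenvalue bound, it spans at most
$$\tfrac12\left(\Delta r^2/n+\Delta r/16\right)\le r\Delta/8$$
edges. Counting the edges that caused the removals gives $r\Delta/4\le32\epsilon n\Delta+r\Delta/8$. This forces $\epsilon\ge2^{-11}$, so the process stops earlier.

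Let $H$ consist of the surviving vertices and the edges between them that are not bad. Its minimum degree is at least $3\Delta/4$. Its adjacency matrix differs from a principal submatrix of that of $G$ by a matrix of norm at most $\Delta/4$. Testing on mean-zero vectors, extended by zero to $V$, gives
$$\nu(H)\ge\frac{3\Delta}4-\frac\Delta{16}-\frac\Delta4=\frac{7\Delta}{16}.$$
Lemma 3 gives $\nu(H)\le2+\Delta/8$. This contradiction proves the claim.

Tasks at distance two correspond to oriented wedges. If $s,w,g$ is not obtuse, then $w$ is not a waypoint. The agent then fails or follows a different simple path, whose length is at least the girth minus two. So a constant fraction of these tasks have stretch $\Omega(\log n)$. $\square$

**Theorem 1(b).** Every connected graph has a distribution over spanning trees $\tau$ such that $\mathbb E\,d_\tau(u,v)\le O(\log n\log\log n)\,d(u,v)$ for all $u,v$ [19]. By averaging, a single tree achieves this average stretch on the given task distribution.

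Root this tree and let $\varepsilon=n^{-2}$. Assign vectors $\xi_e\in\mathbb R^{n-1}$ to its edges, with $\|\xi_e\|^2=1+\varepsilon$. For $e\ne f$, require $\langle\xi_e,\xi_f\rangle=\varepsilon$ if one edge is an ancestor of the other, and $-\varepsilon$ otherwise. This Gram matrix is diagonally dominant, so such vectors exist.

Let $\psi(v)$ be the sum of $\xi_e$ along the path from the root to $v$. Then $\psi(u)-\psi(v)$ is a signed sum of $d_\tau(u,v)$ vectors, and any two of its terms have inner product $+\varepsilon$. Hence $D=d_\tau+\varepsilon d_\tau^2$. By Lemma 2 with $\eta=2$, every plan is the tree path. $\square$

**Theorem 1(c).** Every route between leaves visits the center, so all wedges are obtuse. This gives $n-1$ vectors with pairwise negative inner products, and $\mathbb R^k$ contains at most $k+1$ such vectors. $\square$

### A.3 Proof of Theorem 2

**Upper bound.** Give the $i$-th edge weight $1+2^{-i}$. Weighted shortest paths are then unique, and they are also shortest in the number of moves. Apply Lemma 2, and then Lemma 1(b) with $r\le n$.

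**Counting plans.** We use Warren's bound in the following form [20]. If $Q\ge N$, then $Q$ real polynomials of degree at most $4$ in $N$ variables take at most $(32eQ/N)^N$ sign patterns in $\{-,0,+\}^Q$.

Treat the coordinates of all $\psi(v)$, $A\psi(v)$ and $A^\top\psi(v)$ as $N=3nk$ free variables. For a task, put $\ell_w(\lambda)=\|\psi(w)\|^2-2\langle z_\lambda,\psi(w)\rangle$. The plan lists the vertices of the lower-left convex hull of the points $(\ell_w(0),\ell_w(1))$. It is therefore determined by coordinate comparisons and by the orientations of triples. These are signs of polynomials of degree at most $4$, and there are $O(n^5)$ of them over all tasks. Hence
$$\text{representations of dimension }k\text{ realize at most }n^{O(nk)}\text{ systems of plans.} \tag{5}$$

**Lower bound.** Take sets $S,T$ of $m=\lfloor(n-1)/2\rfloor$ states each, and a hub $h$ adjacent to all other states. Add any set of edges between $S$ and $T$. This gives $2^{m^2}$ environments.

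Let $s\in S$ and $g\in T$. Stretch below $3/2$ forces the first waypoint to be $g$ if $sg$ is an edge, and $h$ otherwise. In either case, the first waypoint is unchanged if we restrict the decoder to $\{s,g,h\}$. That restricted plan is determined by seven signs.

So $7m^2$ signs identify the environment. If dimension $k$ always suffices, then either $N>7m^2$ or $2^{m^2}\le(224e\,m^2/N)^N$. Both imply $N=\Omega(m^2)$, and hence $k=\Omega(n)$. $\square$

### A.4 Proof of Theorem 3(a)

Let $J=\lceil\log_2n\rceil$. A *hierarchy* has, at each level $j=0,\dots,J$, a family of disjoint clusters with the following properties:

- The only cluster at level $J$ is $V$.
- Each cluster at level $j<J$ lies inside a cluster at level $j+1$.
- Each cluster at level $j$ is spanned by a rooted subtree of $G$ of depth at most $4t2^j$.

Write $B_Y(v,r)$ for the ball of radius $r$ in the subgraph induced by $Y$. A hierarchy is a *home* for $g$ if, at every level $j$, some cluster $X_j(g)$ contains $B_V(g,2^j)$.

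**Step 1: a few hierarchies give every state a home.** We follow the ball-growing argument of [14]. Mark the states that do not yet have a home, and build a hierarchy from the top down.

Put $a_j=2t2^j$. Each cluster $X$ at level $j$ carries a nonempty set $U_X$ of marked states, with $B_V(u,2^j)\subseteq X$ for all $u\in U_X$. Define
$$\beta(X)=\max_{v\in U_X}|U_X\cap B_X(v,a_j)|.$$

To split a cluster $X$ at level $j+1$, start with $Y=X$ and $W=U_X$. While $W$ is nonempty, choose $v\in W$ maximizing $|W\cap B_Y(v,a_j)|$, and put
$$b_i=|W\cap B_Y(v,a_j+i2^{j+1})|,\qquad 0\le i\le t.$$
The largest radius here is $a_{j+1}$, so $b_t\le\beta(X)$. Hence some $i<t$ satisfies
$$b_{i+1}\le b_i\,(\beta(X)/b_0)^{1/t}.$$
Let $\rho=a_j+i2^{j+1}$. Create the child cluster $X'=B_Y(v,\rho+2^j)$, with a breadth-first tree rooted at $v$ and marked set $U_{X'}=W\cap B_Y(v,\rho)$. The tree has depth at most $a_{j+1}=4t2^j$. Remove $B_Y(v,\rho+2^{j+1})$ from $W$, and then remove $X'$ from $Y$.

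Throughout this loop, $B_V(u,2^j)\subseteq Y$ for all $u\in W$. Indeed, whenever this containment holds, the ball equals $B_Y(u,2^j)$. It therefore lies inside $X'$ if $u\in U_{X'}$, and it misses $X'$ if $u$ stays in $W$.

We claim that at least $|U_X|/\beta(X)^{1/t}$ states of $U_X$ remain marked at level $0$. This is immediate for clusters at level $0$. The choice of $v$ gives $\beta(X')\le b_0$, so by induction the child $X'$ contributes at least
$$b_i/b_0^{1/t}\ge b_{i+1}/\beta(X)^{1/t}.$$
The numbers $b_{i+1}$ sum to $|U_X|$ over the children, which proves the claim.

Thus each hierarchy is a home for at least an $n^{-1/t}$ fraction of the marked states. So $m=O(n^{1/t}\log n)$ hierarchies suffice. Fix one home for each state. Call two states *linked* if they are joined by an edge of any tree in any hierarchy. Linked states are adjacent in $G$.

**Step 2: a potential.** Fix $g$ and work in its home. Let $\ell$ be the lowest level with $v\in X_\ell(g)$, and let $d_\ell$ be the distance in that cluster's tree. With $o_j=8t(2^j-1)$, define
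$$\Phi(v,g)=o_\ell+d_\ell(v,g).$$
This is a nonnegative integer that vanishes only at $v=g$. The depth bound gives $\Phi(v,g)\le o_{\ell+1}$. For $v\neq g$ we have $\ell\le\lceil\log_2d(v,g)\rceil$, so
$$\Phi(v,g)\le32t\,d(v,g). \tag{6}$$

Every $v\ne g$ is linked to a state $v'$ with $\Phi(v',g)\le\Phi(v,g)-1$. To see this, take the next state toward $g$ in the tree of $X_\ell(g)$. If its level is still $\ell$, the potential drops by one. If its level is lower, its potential is at most $o_\ell$.

**Step 3: the exponentiated potential has a low-rank proxy.** Every tree with at most $n$ vertices embeds isometrically in $\ell_\infty^{O(\log n)}$ [8]. For each hierarchy and level $j$, let $x_j$ embed each of its trees in this way, with the root at the origin. Set $x_j=0$ outside the clusters. Then $\|x_j(v)-x_j(g)\|_\infty\le8t2^j$ for all $v,g$.

Identify the states with the integers $1,\dots,n$. Let $r_j(v)$ be the root of the level-$j$ cluster containing $v$, or $0$ if there is none. In the home of $g$, put $\kappa_0=1$ and $\kappa_j=(r_{j-1}(v)-r_{j-1}(g))^2$ for $j\ge1$. For $M>1$, define
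$$E(v,g)=\sum_{j=0}^J\kappa_j\,M^{o_j}\sum_c\left(M^{x_{j,c}(v)-x_{j,c}(g)}+M^{x_{j,c}(g)-x_{j,c}(v)}\right),$$
where $c$ ranges over coordinates.

The clusters $X_j(g)$ are nested, so $\kappa_j=0$ exactly when $j>\ell$. For $j<\ell$, every exponent is at most $o_{j+1}\le o_\ell$. For $j=\ell$, the largest exponent is $\Phi(v,g)$. Hence
$$E(v,g)=\Theta\big(M^{\Phi(v,g)}\big)\quad\text{as }M\to\infty,$$
with constants independent of $M$.

On the columns $g$ that share a home, $E$ is a sum of $O(\log^2n)$ matrices of rank at most $3$. So $\operatorname{rank}E=O(m\log^2n)$.

**Step 4: a mask for feasible moves.** Over all trees, each state $u$ has at most $F=m(J+1)$ parents. Let $P_u$ be a polynomial of degree at most $F$ whose roots are exactly these parents, normalized so that $P_u(u)=1$. Put $Z(u,v)=P_u(v)P_v(u)$. Then $Z(u,u)=1$, and $Z(u,v)=0$ exactly when $u$ and $v$ are linked. Our critic is
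$$C(u,v)=1-Z(u,v)+(u-v)^2Z(u,v)^2E(u,v).$$
It satisfies
$$C(u,v)=\begin{cases}0,&u=v,\\1,&u,v\text{ linked},\\ \Theta(M^{\Phi(u,v)}),&\text{otherwise}.\end{cases}$$
Rank is submultiplicative under entrywise products, so
$$\operatorname{rank}C\le1+(F+1)^2+3(2F+1)^2\operatorname{rank}E=O(n^{3/t}\log^7n).$$
Lemma 1(b) realizes $C$ in the claimed dimension.

**Step 5: the route.** Take $M$ large enough for the finitely many comparisons below, and for all off-diagonal entries of $C$ to be at least $1$. By Lemma 1(c), the agent moves to a maximizer of (3).

If $s$ is linked to $g$, then $g$ is the only state with $R>0$, and the agent moves there.

Otherwise, let $s'$ be the linked state of lower potential from Step 2. Then $s'\ne g$, so $\Phi(s,g)\ge2$ and $C(s',g)=O(M^{\Phi(s,g)-1})$. Hence $R(s')\ge C(s,g)/2$. Any state not linked to $s$ has $R\le O(1/M)\,C(s,g)$.

The first waypoint $w$ is therefore linked to $s$. All such states have denominator $1$ in (3), so $C(w,g)\le C(s',g)$. It follows that $w$ is linked to $g$, or that $\Phi(w,g)\le\Phi(s,g)-1$.

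By induction, the agent reaches $g$ in at most $\Phi(s,g)$ valid moves. Inequality (6) completes the proof. $\square$

### A.5 Proofs of Theorem 3(b) and 3(c)

**Part (b).** For $\gamma\ge3$, there is an $n$-vertex graph with at least $\frac19n^{1+1/(\gamma-1)}$ edges and no cycle of length at most $\gamma$ [16]. Take $\gamma=\lceil8\alpha\rceil$, and join the components by bridges. This gives a connected graph $G_0$ with $m\ge\frac19n^{1+1/(8\alpha)}$ edges. Orient its edges arbitrarily, and let the task distribution be uniform on them.

Form $G$ by keeping a fixed spanning tree of $G_0$ and keeping each other edge independently with probability $1/2$. With probability at least $1/2$, $G$ has at least $m/2$ edges.

Suppose such a $G$ has a representation of dimension $k$ with average stretch at most $\alpha$. Call a task *direct* if its first waypoint is its goal. Every direct task is an edge of $G$, since otherwise the agent fails. An edge of $G$ that is not direct has stretch at least $\gamma$, so there are at most $m/8$ of these. Hence at least $3m/8$ tasks are direct.

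A fixed set of at least $3m/8$ edges lies in $G$ with probability at most $2^{n-3m/8}$. If dimension $k$ always suffices, then (5) and a union bound give
$$\tfrac12\le n^{O(nk)}\,2^{\,n-3m/8}.$$
Thus $k=\Omega(m/(n\log n))$. $\square$

**Part (c).** Take sets $S,T$ of $m=\lfloor n/3\rfloor$ states each, and arrange the remaining states in a directed path. Add edges from all of $T$ to the start of the path, and from its end to all of $S$. Add a fixed perfect matching from $S$ to $T$, and any set of further edges from $S$ to $T$. All $2^{m^2-m}$ resulting graphs are strongly connected.

A route from $s\in S$ to $g\in T$ is either a single edge or has more than $m$ moves. So under stretch at most $m$, the task $(s,g)$ is direct exactly when it is an edge. The plans therefore identify the graph, and (5) gives $k=\Omega(n/\log n)$. $\square$

### A.6 Proof of Theorem 4

**Sufficiency.** A cactus is a tree-like union of blocks, each a segment or a circle. The distance between two states is the sum, over blocks, of the distances between their nearest points in each block.

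Encode a point of a segment by the indicator of the initial subsegment ending there. Encode a point of a circle by $1/\sqrt2$ times the indicator of the half-circle centered there. In both cases, squared $L^2$ distance equals distance within the block. Concatenating these codes over all blocks gives $D=d$.

The minimizers of (2) are then $s$ for $\lambda<1/2$, $g$ for $\lambda>1/2$, and all points on shortest paths for $\lambda=1/2$.

**Necessity.** The maze is compact, so we may identify it with its image under $\psi$. Let $B(s,g)$ be the closed ball with diameter $[s,g]$. The weak form of (4) shows that $N(s,g)\subseteq B(s,g)$. Hence
$$\text{any two states }s,g\text{ are joined by a path inside }B(s,g). \tag{7}$$

Each simple cycle has a unique smallest enclosing ball, which defines its center and radius. Call a cycle *tight* if it is not a sum, modulo 2, of cycles of strictly smaller radius. By induction on the radius, the tight cycles span the cycle space.

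*Step 1: a tight cycle lies on its enclosing sphere and is symmetric about the center.* Let $Z$ be tight, with center $o$ and radius $r$. Choose a linear functional $\omega$ on the mod-2 cycle space that equals $1$ on $Z$ and vanishes on all cycles of smaller radius. In the double cover defined by $\omega$, the preimage $\tilde Z$ of $Z$ is a single circle.

Fix $s\in Z$ and a lift $\tilde s$. Let $K$ be the set of points $\tilde g\in\tilde Z$ that can be reached from $\tilde s$ by a path whose projection lies in $B(s,g)$, where $g$ is the projection of $\tilde g$.

The set $K$ is closed. Given a convergent sequence in $K$, choose simple paths to its points and pass to a subsequence along which they use the same sequence of segments. These paths converge to a path whose projection lies in the limiting ball.

By (7), $K$ and its image under the exchange of sheets cover $\tilde Z$. Since $\tilde Z$ is connected, these two closed sets intersect. So for some $g\in Z$, the ball $B(s,g)$ contains a closed walk with $\omega=1$, and hence a simple cycle with $\omega=1$. That cycle has radius at least $r$, so $\|s-g\|\ge2r$. Both points lie within distance $r$ of $o$. Therefore $\|s-o\|=r$ and $g=2o-s$.

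*Step 2: distinct tight cycles share no segment.* Suppose tight cycles $Z_1\ne Z_2$, with centers $o_1,o_2$, share a segment $I$.

First suppose $o_1\ne o_2$. The segment $I$ lies on both spheres, so it lies in a hyperplane orthogonal to $o_2-o_1$. Its reflection $I'=2o_1-I\subseteq Z_1$ lies in a parallel hyperplane. Choose $p\in I$ so that $s=2o_1-p$ is interior to $I'$ and is not a junction. Put $g=2o_2-p\in Z_2$.

Since $g-s=2(o_2-o_1)$, the hyperplane containing $I'$ meets $B(s,g)$ only at $s$. But $I'$ contains a neighborhood of $s$ in the maze. So no path can leave $s$ inside $B(s,g)$, contradicting (7).

Now suppose $o_1=o_2=o$, so that both cycles have the same radius $r$. Some arc of $Z_2$ meets $Z_1$ only at its two distinct endpoints. Together with the two resulting arcs of $Z_1$, it forms cycles $Z'$ and $Z''$ whose sum is $Z_1$. Both lie in the ball of radius $r$ about $o$.

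Since $Z_1$ is tight, one of them, say $Z'$, is not a sum of cycles of radius less than $r$. Then $Z'$ is tight, with radius $r$ and center $o$. By Step 1, the reflection $x\mapsto2o-x$ maps the arc $Z'\cap Z_1$ to itself without a fixed point. No continuous self-map of an arc can do this.

Every simple cycle is therefore a sum of tight cycles that share no segments, so it equals one of them. Hence no segment lies on two simple cycles, and the maze is a cactus. $\square$
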